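# "All That Glitters Is Not Gold": $\mathcal X$-Armed Bandits under One-Sided Mixing

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study online optimization with bandit feedback when rewards may depend on the whole past. At step $t$ the learner pulls an arm $X_t\in\mathcal X$ and receives $Y_t\in[0,1]$. The mean-payoff $f(x)$ is the long-run average reward from pulling $x$ forever. With $f^*=\sup_x f(x)$, the regret is

$$\mathcal R_n=nf^*-\sum_{t=1}^nY_t .$$

The *High Confidence Tree* (HCT) algorithm (Anonymous; Azar et al., 2014) has regret $\widetilde O(n^{(d+1)/(d+2)})$, where $d$ is the near-optimality dimension of $f$. This is the i.i.d. rate of Kleinberg et al. (2008) and Bubeck et al. (2011). The smoothness assumption of HCT is one-sided, but its mixing assumption is two-sided: over consecutive pulls of one arm, the expected total reward may neither fall short of its long-run value nor exceed it by more than a constant.

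These two restrictions describe different phenomena. A *shortfall* is a warm-up cost. An *excess* is a honeymoon, such as a novelty effect or a reserve being used up, and it may be far larger. Since an excess only adds to the learner's reward, we ask: **what does each half of the mixing assumption buy?**

We bound the shortfall by $\tau\ge1$ and the excess by $\sigma\in[\tau,\infty]$, and we prove three things.

- **The shortfall controls the lower tail.** For bounded rewards, the shortfall bound alone makes the lower tail of a sum of $m$ rewards sub-Gaussian at scale $\sqrt{\tau m}$. The usual blocking argument only gives the scale $\tau^{1/3}m^{2/3}$.
- **The excess controls the dimension.** Under local smoothness on a binary tree of dimension $D$, we find the minimax regret for all $\sigma\geq\tau$ and $n\ge\tau$, up to logarithmic factors. An excess up to $\tau(n/\tau)^{1/(d+2)}$ is free. Beyond that, the rate moves from that of dimension $d$ to that of dimension $D$, along a curve whose form changes at $D=1$. Our algorithm needs $n$, $\tau$ and the smoothness, but neither $\sigma$ nor $d$.
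- **Without an excess bound, only covering matters.** For every class of mean-payoffs with values in $[0,3/4]$, a fractional covering number determines the minimax regret within a factor $O(\log^3n)$, provided this number exceeds 32 at the critical scale. Here the shortfall may also grow, concavely and sublinearly, with the length of the run.

For example, take $d=0$, $D=1$, $\tau=1$ and $\sigma=\sqrt n$. The confidence radius of HCT after $m$ pulls is at least of order $\sigma/\sqrt m$, so its guarantee is vacuous. Even the best guarantee based on one symmetric mixing constant is of order $n^{3/4}$, up to logarithms. We obtain $\widetilde O(\sqrt n)$.

The closest earlier work concerns finitely many arms. A one-sided condition of our kind defines the "achievable value" of an expert in de Farias and Megiddo (2006), who show that this value can be attained asymptotically. We know of no minimax rates under their condition. Azar et al. (2013) compete with the best of finitely many policies assuming a two-sided span bound for that policy only, with regret proportional to the span bound. Appel and Kosoy (2025) let nature choose each reward law from a set. This covers a floor on every one-step conditional mean, but their general upper and lower bounds do not match. The Hoeffding inequalities of Glynn and Ormoneit (2002) and Peligrad et al. (2007) for dependent sums use two-sided hypotheses. Finally, fractional covering numbers characterize the learnability of i.i.d. bandits (Chen et al., 2024; Hanneke and Wang, 2025), but there they leave an exponential gap in sample complexity.

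## 2 Background

### 2.1 Statistical Assumption

Write $\mathbb E_x[\,\cdot\mid\mathcal H]$ for the expectation when $x$ is pulled repeatedly after the history $\mathcal H$, and number the resulting rewards $Y_1,Y_2,\dots$.

**Assumption 1 (Shortfall and excess).** *There are $1\le\tau\le\sigma\le\infty$, with $\tau$ finite, such that for every arm $x$, every history $\mathcal H$ that can occur and every $m\ge1$,*

$$-\tau\ \le\ \mathbb E_x\Big[\sum_{t=1}^m\big(Y_t-f(x)\big)\,\Big|\,\mathcal H\Big]\ \le\ \sigma. \tag{1}$$

The case $\sigma=\tau$ is the mixing assumption of HCT, in the form given by Azar et al. (2014). The right inequality alone is useless, since it lets an arm with $f(x)=1$ pay nothing for $n$ steps.

We also consider growing shortfalls. A *profile* is a concave nondecreasing function $\varphi:[0,\infty)\to[1,\infty)$ with $\varphi(b)/b\to0$ as $b\to\infty$. An environment has *shortfall $\varphi$* if the expectation in (1) is always at least $-\varphi(m)$, with no upper bound imposed.

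Our upper bounds hold for any $f:\mathcal X\to[0,1]$ satisfying the stated hypotheses. In our lower bounds, $f$ is always the true long-run average.

### 2.2 Geometrical Assumptions

We use an infinite binary covering tree. A node $v$ of depth $h$ has a cell $\mathcal P_v$, an arm $x_v\in\mathcal P_v$ and a resolution $r_v=\rho^h$, where $\rho\in(0,1)$. The root cell is $\mathcal X$, and each cell is partitioned by the cells of its two children. We write $v\preceq w$ if $w$ equals $v$ or descends from it. The *dimension of the tree* is $D=\log2/\log(1/\rho)$, so depth $h$ has $\rho^{-Dh}$ nodes.

Call $v$ *near-optimal* if $\sup_{\mathcal P_v}f\ge f^*-3r_v$, and *bad* otherwise.

**Assumption 2 (Local smoothness and near-optimality dimension).**

*(a) There is an infinite path from the root such that $f^*-f(x)\le r_v$ for every node $v$ on it and every $x\in\mathcal P_v$.*

*(b) For some $C\ge1$ and $d\in[0,D]$, each depth $h$ has at most $C\rho^{-dh}$ near-optimal nodes.*

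As in Grill et al. (2015), the smoothness is stated directly on the tree. We have set its constant to 1; a larger constant is removed by rescaling the rewards.

## 3 Algorithm

When $\sigma$ is large, a poor arm can look optimal long enough for its node to be expanded. Our algorithm, *Audited Tree*, keeps the optimistic descent of HCT and adds a rule for returning to expanded nodes. Each node $w$ has a price $\kappa/r_w$, where

$$u=\lceil\log(4n^3)\rceil,\qquad \kappa=(54u)^2\tau .$$

For the current finite tree $\mathcal T$, the total price of the subtree at $v$ is

$$W_v=\sum_{w\in\mathcal T,\ w\succeq v}\kappa/r_w .$$

Before anything below $v$ is expanded, the arm $x_v$ must have completed an uninterrupted run, or *audit*, of length at least $W_v/r_v$. The more the algorithm invests in a region, the longer that region's arm is tested. If the region is bad, an audit eventually outlasts the honeymoon, whatever the finite value of $\sigma$. Since rewards may collapse during a long audit, a run that falls too far behind is aborted. A similar early exit appears in Azar et al. (2013).

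Initially $\mathcal T$ contains only the root. Every new node starts with upper bound $U_v=1$ and audit length $T_v=0$. Phases are repeated until $n$ pulls have been made.

**Algorithm 1: A phase of Audited Tree.**

1. Find a leaf $z$ of $\mathcal T$ maximizing $\min_{v\preceq z}U_v$, and call the maximum $\theta$.
2. Let $v\preceq z$ be the shallowest node with $r_vT_v<W_v$. (The leaf $z$ always qualifies.) Let $m$ be the least power of two with $m\ge W_v/r_v$.
3. Pull $x_v$ up to $m$ times. *Abort* as soon as the sum of $\theta-Y_t$ over this run exceeds $4mr_v$.
4. If the run had $k$ pulls and average reward $\widehat\mu$, set
$$U_v\leftarrow\min\big\{U_v,\ \widehat\mu+6\sqrt{\tau u/k}+r_v\big\}.$$
5. If the run was not aborted, call it *completed* and set $T_v\leftarrow m$. If in addition $v=z$, add the two children of $z$ to $\mathcal T$.

### 3.1 Main Results

All proofs are in the appendices. The first result justifies the confidence radius in step 4, which does not involve $\sigma$.

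**Theorem 1 (One-sided concentration).** *Let $(\xi_t)$ be adapted to $(\mathcal G_t)$, with $|\xi_t|\le1$ and partial sums $S_t$. Suppose that $\mathbb E[S_{t+m}-S_t\mid\mathcal G_t]\ge-\varphi(m)$ for a profile $\varphi$ and all integers $t\ge0$, $m\ge1$. Then for all $b\ge1$ and $u>0$,*

$$\mathbb P\Big(\exists k:\ S_k\le-\frac{9\varphi(b)}{2b}\,k-2bu\ \Big|\ \mathcal G_0\Big)\le3e^{-u}. \tag{2}$$

*In particular, if $\varphi\equiv\tau$, then for every $m\geq 1$,*

$$\mathbb P\big(S_m\le-6\sqrt{\tau mu}\ \big|\ \mathcal G_0\big)\le3e^{-u}. \tag{3}$$

To state the regret, put $D'=\max\{D,1\}$ and $q=(D-d)/D'\in[0,1]$. Define

$$\varepsilon_n=\min\left\{\Big(\frac\tau n\Big)^{\frac1{D+2}},\ \max\Big\{\Big(\frac\tau n\Big)^{\frac1{d+2}},\ \Big(\frac{\sigma^q\tau^{1-q}}n\Big)^{\frac1{d+2-q}}\Big\}\right\}. \tag{4}$$

For $\sigma=\infty$ this means $\varepsilon_n=(\tau/n)^{1/(D+2)}$.

**Theorem 2 (Upper bound).** *Let $n\ge\max\{\tau,2\}$. Under Assumptions 1 and 2, Audited Tree satisfies*

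$$\mathcal R_n\le C'\,n\varepsilon_n\log^5n$$

*with probability at least $1-1/n$, and also in expectation. The constant $C'$ depends only on $\rho$ and $C$.*

**Theorem 3 (Lower bound).** *For every $\rho\in(0,1)$ there are $c,C>0$ with the following property. Let $\mathcal X=\{0,1\}^{\mathbb N}$ with its tree of prefixes, and let $d\in[0,D]$, $1\le\tau\le\sigma\le\infty$ and $n\ge\max\{\tau,2\}$. For every algorithm, some environment satisfying Assumptions 1 and 2 with these parameters has*

$$\mathbb E\mathcal R_n\ge\begin{cases}c\,n\varepsilon_n,&D\ne1,\\ c\,n\varepsilon_n/\log n,&D=1.\end{cases}$$

For the last result we drop both the tree and the excess bound. Let $\mathcal F$ be any nonempty class of measurable functions $\mathcal X\to[0,3/4]$. Let $\mathcal R_n^*(\mathcal F,\varphi)$ be the minimax expected regret over environments with $f\in\mathcal F$ and shortfall $\varphi$. Define

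$$N_{\mathcal F}(\varepsilon)=\sup_{\theta\in\mathbb R}\ \inf_p\ \sup_{f\in\mathcal F:\ \theta\le f^*<\theta+\varepsilon}\ \frac1{p\{x:f(x)>\theta-\varepsilon\}},$$

where $p$ ranges over distributions on $\mathcal X$ and an empty supremum equals 1. This is a level-by-level version of the fractional covering number. Let $B(\varepsilon)$ be the unique positive solution $b$ of $\varphi(b)=2\varepsilon b$. For $\varphi\equiv\tau$ it equals $\tau/(2\varepsilon)$.

**Theorem 4 (Arbitrary classes, no excess bound).** *For all such $\mathcal F$ and $\varphi$, all $n\ge2$ and all $\varepsilon\in(0,1/4]$,*

$$\mathcal R_n^*(\mathcal F,\varphi)\le C''\big(n\varepsilon+N_{\mathcal F}(\varepsilon)B(\varepsilon)\log^3n\big),$$

*where $C''$ is universal. If $N_{\mathcal F}(\varepsilon)>32$, then also*

$$\mathcal R_n^*(\mathcal F,\varphi)\ge\tfrac1{128}\min\{n\varepsilon,\ N_{\mathcal F}(\varepsilon)B(\varepsilon)\}.$$

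To see that these bounds meet, let $\varepsilon_{\mathcal F}$ be the infimum of the $\varepsilon\in(0,1/4]$ with $N_{\mathcal F}(\varepsilon)B(\varepsilon)\le n\varepsilon$, or $1/4$ if there are none. The minimax regret is $O(n\varepsilon_{\mathcal F}\log^3n)$. It is at least $n\varepsilon_{\mathcal F}/256$ whenever $N_{\mathcal F}(\varepsilon_{\mathcal F}/2)>32$.

## 4 Discussion

**The three regimes.** By Theorems 2 and 3, the minimax regret is as follows, up to logarithmic factors.

| Excess | Regret |
|---|---|
| $\sigma/\tau\le(n/\tau)^{1/(d+2)}$ | $n(\tau/n)^{1/(d+2)}$ |
| intermediate | $n(\sigma^q\tau^{1-q}/n)^{1/(d+2-q)}$ |
| $\sigma/\tau\ge(n/\tau)^{(D'+1)/(D+2)}$ | $n(\tau/n)^{1/(D+2)}$ |

So the shortfall bound suffices for learning, while the excess bound is what makes zooming profitable. For $d=0$ and $D\ge1$ the rate is $\sqrt{\tau n}+\sigma$, capped at the rate of dimension $D$. In this case a honeymoon costs the learner about as much as it could pay out.

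**The transition at $D=1$.** In the lower bound, a bad arm fades just slowly enough that ruling out a cell takes regret proportional to its number of fine subcells. Its apparent gap then stays at $a$ for a time proportional to $a^{D-1}$. For $D<1$ the excess is spent mostly at the start of the honeymoon, and for $D>1$ mostly at the end.

**Linear payoffs.** Let $\mathcal X$ be the unit sphere of $\mathbb R^k$, with $k\ge2$ fixed. Let $\mathcal F$ consist of the functions $\frac12+\frac14\langle w,x\rangle$ with $\|w\|=1$. The sets in the definition of $N_{\mathcal F}$ are caps of angular radius $\Theta(\sqrt\varepsilon)$, so $N_{\mathcal F}(\varepsilon)=\Theta(\varepsilon^{-(k-1)/2})$. For fixed $\tau$ and $\sigma=\infty$, Theorem 4 gives minimax regret $\widetilde\Theta(n^{(k+1)/(k+3)})$. Even in the plane this is $n^{3/5}$, against $\sqrt n$ for i.i.d. rewards.

**Growing shortfalls.** For the class of all payoffs in $[0,3/4]$ on $K$ arms, $N_{\mathcal F}\equiv K$. Fix $K>32$ and take $\varphi(m)=(1+m)^\alpha$ with $0\le\alpha<1$. Theorem 4 gives minimax regret $\widetilde\Theta(n^{1/(2-\alpha)})$, so the exponent $1/2$ is lost for every $\alpha>0$. In contrast, bounded stationary sequences with a *two-sided* bound of order $m^\alpha$ keep sub-Gaussian tails at scale $\sqrt m$ for all $\alpha<1/2$ (Peligrad et al., 2007). Among power profiles, the bounded one used by HCT is the only one for which a single side preserves the square-root rate.

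**Limitations.** Our algorithms need the shortfall bound and the horizon, and we have not optimized the logarithmic factors. We do not determine the rate for $\sigma<\tau$, or for arbitrary classes with finite $\sigma$.

## References

Anonymous. "God doesn't play dice with the world": Time to move beyond i.i.d. assumption. Extended abstract.

Appel, A. and Kosoy, V. (2025). Regret bounds for robust online decision making. arXiv:2504.06820.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32:48–77.

Azar, M. G., Lazaric, A., and Brunskill, E. (2013). Regret bounds for reinforcement learning with policy advice. In *ECML PKDD*. arXiv:1305.1027.

Azar, M. G., Lazaric, A., and Brunskill, E. (2014). Online stochastic optimization under correlated bandit feedback. In *ICML*. arXiv:1402.0562.

Berry, D. A., Chen, R. W., Zame, A., Heath, D. C., and Shepp, L. A. (1997). Bandit problems with infinitely many arms. *Annals of Statistics*, 25:2103–2116.

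Bubeck, S., Munos, R., Stoltz, G., and Szepesvári, C. (2011). X-armed bandits. *Journal of Machine Learning Research*, 12:1655–1695.

Chen, F., Foster, D. J., Han, Y., Qian, J., Rakhlin, A., and Xu, Y. (2024). Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. In *NeurIPS*. arXiv:2410.05117.

de Farias, D. P. and Megiddo, N. (2006). Combining expert advice in reactive environments. *Journal of the ACM*, 53:762–799.

Glynn, P. W. and Ormoneit, D. (2002). Hoeffding's inequality for uniformly ergodic Markov chains. *Statistics & Probability Letters*, 56:143–146.

Grill, J.-B., Valko, M., and Munos, R. (2015). Black-box optimization of noisy functions with unknown smoothness. In *NIPS*.

Hanneke, S. and Wang, K. (2025). A complete characterization of learnability for stochastic noisy bandits. In *ALT*.

Kleinberg, R., Slivkins, A., and Upfal, E. (2008). Multi-armed bandits in metric spaces. In *STOC*, pages 681–690.

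Maxwell, M. and Woodroofe, M. (2000). Central limit theorems for additive functionals of Markov chains. *Annals of Probability*, 28:713–724.

Peligrad, M., Utev, S., and Wu, W. B. (2007). A maximal $L_p$-inequality for stationary sequences and its applications. *Proceedings of the AMS*, 135:541–550.

## A Concentration

**Proof of Theorem 1.** We use a discounted sum of conditional expectations, as in the martingale approximation of Maxwell and Woodroofe (2000). Here this sum is well controlled only from below. We choose the discount so that its positive part cancels.

Write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal G_t]$, $\phi=\varphi(b)$, $\lambda=1/(2b)$ and $\gamma=1-2\lambda$. Define

$$g_t=\sum_{k\ge1}\gamma^{k-1}\mathbb E_t\xi_{t+k}=(1-\gamma)\sum_{m\ge1}\gamma^{m-1}\mathbb E_t[S_{t+m}-S_t].$$

The first expression gives $|g_t|\le b$ and $g_t=\mathbb E_t[\xi_{t+1}+\gamma g_{t+1}]$. The second is an average over a geometric law of mean $b$, so Jensen's inequality gives $g_t\ge-\phi$. Hence

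$$\xi_{t+1}\,\gamma g_{t+1}\le|\gamma g_{t+1}|\le\gamma g_{t+1}+2\phi\le(\xi_{t+1}+\gamma g_{t+1})+1+2\phi .$$

Let $Q_t=1-\lambda\gamma g_t\in[\frac12,\frac32]$. Since $\lambda(1-\lambda)=\lambda\gamma+\lambda^2$,

$$\begin{aligned}\mathbb E_t[(1-\lambda\xi_{t+1})Q_{t+1}]&\le1-\lambda g_t+\lambda^2(g_t+1+2\phi)\\&=Q_t+\lambda^2(1+2\phi-g_t)\\&\le Q_t+4\phi\lambda^2\ \le\ Q_te^{8\phi\lambda^2}.\end{aligned}$$

Therefore $M_t=Q_te^{-8\phi\lambda^2t}\prod_{s\le t}(1-\lambda\xi_s)$ is a positive supermartingale with $M_0\le3/2$. As $1-y\ge e^{-y-y^2}$ for $|y|\le1/2$, and $\phi\ge1$,

$$M_t\ge\tfrac12\exp(-\lambda S_t-9\phi\lambda^2t).$$

The event in (2) thus implies $\sup_tM_t\ge e^u/2$, and Ville's maximal inequality proves (2).

For (3), take $b=\frac32\sqrt{\tau m/u}$. If this is less than 1, then $6\sqrt{\tau mu}>m$ and the event is empty. ∎

The next lemma shows that $\sigma$ enters the upper tail only additively.

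**Lemma 1.** *In Theorem 1 let $\varphi\equiv\tau$, and suppose also that $\mathbb E_t[S_{t+m}-S_t]\le\sigma$ for all $t,m$, where $\tau\le\sigma<\infty$. Then for all integers $m,u\ge1$,*

$$\mathbb P\big(S_m\ge5u\sigma+48u\sqrt{\tau m}\ \big|\ \mathcal G_0\big)\le3^{-u}.$$

**Proof.** All probabilities are conditional on $\mathcal G_0$. Integrating (3) gives $\mathbb E(S_m)_-\le9\sqrt{\pi\tau m}\le16\sqrt{\tau m}$. Hence $\mathbb E(S_m)_+\le\sigma+16\sqrt{\tau m}$.

Put $a=\tau+3(\sigma+16\sqrt{\tau m})$, and let $\zeta$ be the first time at which $S_t\ge a$. For each $k\le m$, the shortfall bound gives $\mathbb E[S_m;\zeta=k]\ge(a-\tau)\mathbb P(\zeta=k)$. Summing over $k$,

$$\mathbb P(\zeta\le m)\le\frac{\mathbb E(S_m)_+}{a-\tau}\le\frac13 .$$

The same bound holds for the sequence restarted at any stopping time, by conditioning on the value of that time. Each rise by $a$ overshoots by at most 1. So reaching $u(a+1)$ by time $m$ requires $u$ successive rises, each within $m$ steps, and has probability at most $3^{-u}$. Finally, $a+1\le5\sigma+48\sqrt{\tau m}$. ∎

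## B Proof of Theorem 2

For $\varepsilon\in(0,1]$ define

$$\Delta(\varepsilon)=\min\big\{1,\ \varepsilon\max\{1,\sigma\varepsilon/\tau\}^{1/D'}\big\},\qquad N(\varepsilon)=\Delta(\varepsilon)^{D-d}\varepsilon^{-D}.$$

Equivalently, $N(\varepsilon)=\min\{\varepsilon^{-D},\varepsilon^{-d}\max\{1,\sigma\varepsilon/\tau\}^q\}$. From this formula, (4) and $q\le1$, we get

$$n\varepsilon_n^2=\tau N(\varepsilon_n),\qquad N\ge1,\qquad N(\varepsilon)/\varepsilon\ \text{ is nonincreasing}. \tag{5}$$

Below, $\lesssim$ hides constants depending on $\rho$ and $C$. Unless stated otherwise, $\mathcal T$, $W_v$ and $T_v$ denote their final values.

**Step 1: the good event.** Condition on the start of a phase, and apply (3) and Lemma 1 to the rewards that its arm would produce if pulled forever. Take a union bound over at most $n$ phases and $n$ lengths. With probability at least $1-4n^2e^{-u}\ge1-1/n$, every run satisfies

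$$-6\sqrt{\tau u/k}\ \le\ \widehat\mu-f(x_v)\ \le\ 5u\sigma/k+48u\sqrt{\tau/k}, \tag{6}$$

where $v$ is its node and $k$ its length. We work on this event. Its complement adds at most 1 to the expected regret.

By (6), every node on the path of Assumption 2(a) keeps $U_v\ge f^*$. So $\theta\ge f^*$ in every phase, and every node on the path to the selected leaf has $U_v\ge\theta\ge f^*$.

Every internal node $w$ has completed a run, and runs at different nodes are disjoint in time. Thus

$$T_w\ge\kappa/r_w^2\ \text{ for internal }w,\qquad\sum_wT_w\le n. \tag{7}$$

In particular, every node of $\mathcal T$ has $r_v\ge\rho/\sqrt n$, and the depth of $\mathcal T$ is $\lesssim\log n$.

**Step 2: the regret is $\lesssim W_{\rm root}\log^2n$.** A run at $v$ with planned length $m$ has regret at most

$$\sum(\theta-Y_t)\le4mr_v+1\le5mr_v\le10W_v .$$

The completed runs at $v$ have strictly increasing lengths that are powers of two. Their total regret is therefore at most $20W_v$.

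Now consider an aborted run at $v$ with $k$ pulls and positive regret, and let $Z=\sum(\theta-Y_t)$. Then $Z>4mr_v$ and $Z>k(\theta-f^*)$. Since $m\ge\kappa/r_v^2$ and $k\le m$, we have $6\sqrt{\tau uk}+kr_v\le2mr_v$. After the update,

$$U_v\le\theta-\frac Z{2k}\le\theta-\max\Big\{2r_v,\ \frac{\theta-f^*}2\Big\}.$$

Any later run at $v$ has a level $\theta'\in[f^*,U_v]$. So from one such aborted run to the next, $\theta-f^*$ at least halves. It is also at least $2r_v$ at each of them except possibly the last. Hence there are at most $1+\log_2(1/r_v)\lesssim\log n$ of them.

Allowing for one run cut off by the horizon, we conclude that

$$\mathcal R_n\lesssim\log n\sum_{v\in\mathcal T}W_v\lesssim W_{\rm root}\log^2n. \tag{8}$$

**Step 3: audits limit the subtrees of bad nodes.** Let $v$ be bad and $w\succeq v$. Suppose that a run of length $m\ge5u\sigma/r_v$ is completed at $w$. Since also $m\ge\kappa/r_w^2$, (6) gives

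$$U_w\le f(x_w)+\frac{5u\sigma}m+54u\sqrt{\frac\tau m}+r_w\le f(x_w)+3r_v<f^* .$$

After that, no leaf below $w$ is selected. So whenever a leaf strictly below $w$ is selected, the current value of $T_w$ satisfies

$$T_w<5u\sigma/r_v. \tag{9}$$

Let $V_v$ be the total price of the *internal* nodes $w\succeq v$. We bound it in two ways.

First, if $V_v>0$, consider the last phase that expands a leaf $z\succeq v$. If $z=v$, then $V_v=\kappa/r_v$. Otherwise, step 2 of that phase passed over $v$, so $W_v\le r_vT_v$ at that time. Every node counted in $V_v$ was already in the tree then. Together with (9), this gives

$$V_v\le\max\{\kappa/r_v,\ 5u\sigma\}. \tag{10}$$

Second, let $w$ be internal and strictly below $v$, with parent $w'$. Applying (9) to $w'$ in the phase that expanded $w$ gives $\kappa/r_{w'}^2<5u\sigma/r_v$. Therefore

$$r_w\ge\rho\sqrt{\tau r_v/\sigma}. \tag{11}$$

If $\sigma r_v\ge\tau$, then (11) also holds for $w=v$.

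We will also use a geometric sum. For any node $v$ and any $0<a\le r_v$,

$$\sum_{w\succeq v:\ r_w\ge a}\kappa/r_w\le2\kappa(r_v/a)^D/a. \tag{12}$$

**Step 4: the total price.** Every node other than the root has an internal parent, so $W_{\rm root}\le\kappa+(2/\rho)\sum_{w\text{ internal}}\kappa/r_w$. Put

$$\varepsilon=\varepsilon_n,\qquad\Delta=\Delta(\varepsilon),\qquad\Lambda=(\Delta/\varepsilon)^D/\varepsilon .$$

By (7), an internal node with $r_w<\varepsilon$ has price at most $\varepsilon T_w$. These nodes contribute at most $n\varepsilon$ in total.

For the other internal nodes, let $G$ be the largest integer with $\rho^G\ge\Delta$. By (5), $\Delta\ge\varepsilon\ge n^{-1/2}$, so $G\lesssim\log n$. Let $\mathcal C$ be the set of nodes of depth at most $G$ whose strict ancestors are all near-optimal. Assumption 2(b) gives $|\mathcal C|\lesssim\Delta^{-d}\log n$.

Charge each internal node $w$ with $r_w\ge\varepsilon$ to the first node on its path that is bad or has depth $G$. If there is none, charge it to itself. In either case it is charged to some $v\in\mathcal C$. We claim that each $v$ receives $\lesssim\kappa\Lambda$.

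- If $v$ has depth $G$, then $r_v<\Delta/\rho$, and the claim is (12) with $a=\varepsilon$. This is the only case when $\Delta=1$, so assume $\Delta<1$ and depth less than $G$ from now on.
- If $v$ is near-optimal, it receives at most $\kappa/r_v\le\kappa/\varepsilon\le\kappa\Lambda$.
- If $v$ is bad and $\sigma\varepsilon\le\tau$, then (10) gives $V_v\le\kappa/\varepsilon$.
- If $v$ is bad, $\sigma\varepsilon>\tau$ and $D\ge1$, then $\sigma=\tau\Lambda$, and (10) gives $V_v\le\kappa\Lambda$.
- If $v$ is bad, $\sigma\varepsilon>\tau$ and $D<1$, then $\sigma/\tau=\Delta/\varepsilon^2$. By (11), (12) and $r_v\ge\Delta$,
$$V_v\lesssim\kappa\,r_v^{(D-1)/2}(\sigma/\tau)^{(D+1)/2}\le\kappa\Lambda .$$

Since $\Delta^{-d}\Lambda=N(\varepsilon)/\varepsilon$, the claim and (5) give

$$W_{\rm root}\lesssim n\varepsilon+\frac{\kappa N(\varepsilon)}\varepsilon\log n\lesssim n\varepsilon_n\log^3n .$$

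Combining this with (8) proves the theorem. ∎

## C Proof of Theorem 3

Constants in this appendix depend only on $\rho$. Let $\ell(x,y)=\rho^j$, where $j$ is the length of the longest common prefix of $x$ and $y$, with $\ell(x,x)=0$. This is an ultrametric. Fix integers $0\le G\le H$ with $H\ge3$, to be chosen in Step 4, and put $\varepsilon=\rho^H$ and $\Delta=\rho^G$.

**Step 1: the mean-payoffs.** Choose $J\subseteq\mathbb N$ with $|J\cap[1,h]|=\min\{h,\,3+\lfloor hd/D\rfloor\}$ for every $h$. Let $A$ be the set of sequences that vanish outside $J$. Between $\rho^{-dh}$ and $8\rho^{-dh}$ cells of depth $h$ meet $A$.

Let $A_\Delta=\{x:\ell(x,A)\le\Delta\}$, the union of the cells of depth $G$ that meet $A$. Form $\mathcal Z$ by taking one point from each cell of depth $H$ inside $A_\Delta$. Then

$$M:=|\mathcal Z|\ge\max\{8,\ \Delta^{D-d}\varepsilon^{-D}\}. \tag{13}$$

With $\psi(x)=\max\{\Delta,\ell(x,A)\}$, define for $z\in\mathcal Z$

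$$f_z(x)=\tfrac34-\tfrac12\min\{\psi(x),\ell(x,z)\}\in[\tfrac14,\tfrac34].$$

This function is $\frac12$-Lipschitz and has its maximum $3/4$ at $z$, so Assumption 2(a) holds. For 2(b), let $j_0$ be the least integer with $\rho^{-j_0}\ge6$. A near-optimal cell of depth $h$ has a point within $6\rho^h$ of $A\cup\{z\}$, so its ancestor at depth $(h-j_0)_+$ meets that set. There are therefore at most $9\cdot2^{j_0}\rho^{-dh}$ such cells.

**Step 2: the honeymoon.** Define a sequence $a(1),a(2),\dots$ in stages. For $0\le i<H-G$, stage $i$ consists of $\lceil(2\rho)^i/\varepsilon^2\rceil$ terms equal to $\varepsilon\rho^{-i}$. These terms sum to at least $2^i/\varepsilon$. The last stage, $i=H-G$, is infinite and its terms equal $\Delta$.

Let $K$ be the number of terms before the last stage, so $K=0$ if $G=H$. Put $L=H$ if $D=1$, and $L=1$ otherwise. Since $2\rho=\rho^{1-D}$ and $(2\rho)^i/\varepsilon^2\ge1$, summing the geometric series gives

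$$\Delta K\le C_1L\,\varepsilon^{-1}(\Delta/\varepsilon)^{D'}. \tag{14}$$

Divide time into *rounds* of $\lfloor\tau\rfloor$ steps. Let $x_s$ be the first arm pulled in round $s$. Let $k_s$ be the number of consecutive rounds, ending with $s$, that began with this arm. Put

$$y_s=\begin{cases}a(k_s),&x_s\in A_\Delta,\\ \psi(x_s),&\text{otherwise.}\end{cases}$$

In environment $P_z$, all rewards of round $s$ equal a single fresh Bernoulli variable with mean

$$\tfrac34-\tfrac12\min\{y_s,\ell(x_s,z)\}.$$

The reference environment $P_0$ uses the mean $\frac34-\frac12y_s$ instead.

To check Assumption 1 for $P_z$, pull an arm $x$ repeatedly after any history. The unfinished round contributes at most $3\tau/4$ in absolute value to (1). In each later round the mean exceeds $f_z(x)$ by an amount in $[0,\Delta/2]$, and this amount is nonzero in at most $K$ rounds. So $f_z$ is the long-run average, and Assumption 1 holds provided that

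$$\Delta K\le\sigma/(2\tau). \tag{15}$$

**Step 3: the regret.** Let $n'=\lfloor n/\lfloor\tau\rfloor\rfloor$ be the number of full rounds. We show that

$$n'\varepsilon^2\le M/100\quad\Longrightarrow\quad\max_z\mathbb E_z\mathcal R_n\ge n\varepsilon/16. \tag{16}$$

Let $s^*$ be the first round $s$ with $y_1+\dots+y_s\ge n'\varepsilon$. Since $\varepsilon\le y_s\le1$, we have $s^*\le n'$, and the sum up to $s^*$ is at most $n'\varepsilon+1$.

Say that round $s$ *exposes* $z$ if $y_s>\varepsilon$ and $\ell(x_s,z)<y_s$. If $x_s\notin A_\Delta$, the ultrametric inequality gives $\ell(x_s,z)\ge\ell(x_s,A)=y_s$, so nothing is exposed.

Now consider, within the first $s^*$ rounds, a maximal streak of rounds that begin with the same $x\in A_\Delta$. If it stays in stage 0, it exposes nothing. If its last stage is $i\ge1$, it exposes only points in the cell of depth $H-i+1$ containing $x$, and this cell has $2^{i-1}$ points of $\mathcal Z$. The streak has also finished stage $i-1$, so it contributes at least $2^{i-1}/\varepsilon$ to $\sum y_s$. On every trajectory, therefore, at most $\varepsilon(n'\varepsilon+1)$ points are exposed by round $s^*$.

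Say that round $s$ *hits* $z$ if $\ell(x_s,z)<\varepsilon$, and let $n_z$ be the number of the first $n'$ rounds that do so. Then $\sum_zn_z\le n'$. Let $E_z$ be the event that, during the first $s^*$ rounds, $z$ is never exposed and is hit at most $n'/2$ times. Using $M\ge8$,

$$\frac1M\sum_zP_0(E_z)\ge1-\frac{n'\varepsilon^2+1}M-\frac2M\ge0.6 .$$

Let $P_z'$ behave like $P_z$ in rounds with $y_s=\varepsilon$, and like $P_0$ in the others. It agrees with $P_z$ in every round that does not expose $z$, so $P_z'(E_z)=P_z(E_z)$. It differs from $P_0$ only in rounds that hit $z$. In those rounds the two means lie in $[\frac14,\frac34]$ and differ by at most $\varepsilon/2$. By the chain rule over $n'$ rounds,

$$\mathrm{KL}(P_0\,\|\,P_z')\le\tfrac43\varepsilon^2\,\mathbb E_0n_z .$$

Pinsker's and Jensen's inequalities, used as in Auer et al. (2002), now give

$$\frac1M\sum_zP_z(E_z)\ge0.6-\sqrt{\frac{2n'\varepsilon^2}{3M}}\ge\frac12 .$$

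On $E_z$, for $s\le s^*$, the quantity $\min\{y_s,\ell(x_s,z)\}$ differs from $y_s$ only in rounds that hit $z$ and have $y_s=\varepsilon$. Its sum over these $s$ is therefore at least $n'\varepsilon/2$. No round has mean above $3/4$, so for some $z$,

$$\mathbb E_z\mathcal R_n\ge\frac{\lfloor\tau\rfloor}2\cdot\frac{n'\varepsilon}2\cdot\frac12\ge\frac{n\varepsilon}{16}.$$

**Step 4: the parameters.** For $\eta\in(0,\rho^3]$, let $H$ be the least integer with $\rho^H\le\eta\varepsilon_n$. Let $G$ be the least integer in $[0,H]$ for which (15) holds. It exists because $G=H$ qualifies.

Either $\Delta=1$, or (15) fails for $G-1$. In both cases, (14) and $\Delta\ge\varepsilon$ give $\Delta\ge c_1\Delta(\varepsilon)/L$, with $\Delta(\varepsilon)$ as in Appendix B. By (13), $M\ge c_2N(\varepsilon)/L$. Here we used that $L\neq1$ only when $D=1$.

By (5), $n\varepsilon^2\le\eta\varepsilon\,\tau N(\varepsilon_n)/\varepsilon_n\le\eta\tau N(\varepsilon)$. As $n'\le2n/\tau$,

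$$n'\varepsilon^2\le2\eta LM/c_2 .$$

If $D\ne1$, a sufficiently small constant $\eta$ ensures the hypothesis of (16). If $D=1$, then $L=H=O(\log n+\log(1/\eta))$, so $\eta=c_3/\log n$ suffices for small $c_3$. Since $\varepsilon>\rho\eta\varepsilon_n$, the theorem follows from (16). ∎

## D Proof of Theorem 4

The ratio $\varphi(b)/b$ decreases strictly from $\infty$ to 0, so $B$ is well defined and decreasing. From $2\varepsilon B(\varepsilon)=\varphi(B(\varepsilon))$ we get

$$B(\varepsilon)\ge\frac1{2\varepsilon},\qquad B(j\varepsilon)\le\frac{B(\varepsilon)}j\quad(j\ge1). \tag{17}$$

**Upper bound.** We may assume that $N=N_{\mathcal F}(\varepsilon)$ is finite and that $\varepsilon\ge1/n$, since otherwise the bound follows from $\mathcal R_n\le n$. The strategy tries arms one at a time and discards each on failure, as is common for infinitely many arms (Berry et al., 1997).

Let $u=\lceil\log(4n^3)\rceil$. Go through the levels $\theta=1,\,1-\varepsilon,\,1-2\varepsilon,\dots$. At level $\theta$, choose a distribution $p$ such that $p\{f>\theta-\varepsilon\}\ge1/(2N)$ for all $f\in\mathcal F$ with $\theta\le f^*<\theta+\varepsilon$. Draw $\lceil2Nu\rceil$ independent arms from $p$ and run them in turn. Discard an arm after its $k$th pull if its total reward in this run is at most

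$$k(\theta-\varepsilon-9\eta)-2uB(\eta)\qquad\text{for some }\eta\in\{\varepsilon,2\varepsilon,3\varepsilon,\dots\}\cap(0,\tfrac12].$$

When all the arms have been discarded, move to the next level.

Let $\theta^*$ be the level with $\theta^*\le f^*<\theta^*+\varepsilon$. If it is reached, then with probability at least $1-e^{-u}$ one of its arms has $f(x)>\theta^*-\varepsilon$. Apply (2) to the first such arm, with $b=B(\eta)\ge1$, for each of the at most $n$ values of $\eta$. This arm is discarded with probability at most $3ne^{-u}$. So with probability at least $1-1/n$, the strategy never goes below $\theta^*$.

On this event, consider a run of length $k$ at level $\theta^*+i\varepsilon$, where $0\le i\le1/\varepsilon+1$. Take $j=\max\{1,\lfloor i/9\rfloor\}$ and $\eta=j\varepsilon\le1/2$. The discarding rule did not apply after $k-1$ pulls, so by (17) the regret of the run is at most

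$$1+(k-1)\big((2-i)\varepsilon+9\eta\big)+2uB(\eta)\le1+11k\varepsilon+\frac{2uB(\varepsilon)}j .$$

Summing over runs and levels gives

$$\mathcal R_n\le11n\varepsilon+\lceil2Nu\rceil\cdot O\big(1/\varepsilon+uB(\varepsilon)\log n\big).$$

Since $1/\varepsilon\le2B(\varepsilon)$, and the failure event adds at most 1 in expectation, the upper bound follows.

**Lower bound.** Fix a finite $N$ with $32\le N<N_{\mathcal F}(\varepsilon)$. By definition there is a level $\theta$ such that, for every distribution $p$, some $f\in\mathcal F$ satisfies

$$\theta\le f^*<\theta+\varepsilon\qquad\text{and}\qquad p\{f>\theta-\varepsilon\}<1/N. \tag{18}$$

This forces $0\le\theta-\varepsilon<1$. Put

$$\beta=\lceil B(\varepsilon)\rceil,\qquad\delta=8\varepsilon/\beta,\qquad n_0=\min\{n,\lfloor N/(4\delta)\rfloor\}.$$

By (17), $\delta\le16\varepsilon^2\le1$. Given an algorithm, let $p$ be the average law of its first $n_0$ arms when every reward equals $\theta-\varepsilon$. Choose $f$ as in (18), and call $x$ *good* if $f(x)>\theta-\varepsilon$.

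The environment starts in a waiting state, in which it pays $\theta-\varepsilon$. During the first $n_0$ steps, each pull of a good arm in this state starts a *burst* with probability $\delta$. A burst pays 1 for $\beta$ steps, beginning with the current one, whichever arms are pulled. After the burst, or after step $n_0$ if no burst has started, the environment pays $f(X_t)$ forever. So $f$ is the long-run average.

We check that the shortfall is $\varphi$. A reward falls below $f(X_t)$ only when a good arm is pulled in the waiting state, and then by less than $2\varepsilon$. Each such pull starts, with probability $\delta$, a burst whose total excess is at least $\beta/4$, because $f\le3/4$. As $\delta\beta/4=2\varepsilon$, the pull is compensated in expectation whenever the burst would end within the run. In a run of length $m$, at most $\min\{m,\beta-1\}$ pulls are too late for this. The expected shortfall is therefore at most

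$$2\varepsilon\min\{m,B(\varepsilon)\}\le\varphi(m).$$

Until a burst starts, the algorithm sees only the reward $\theta-\varepsilon$. By (18), a burst occurs with probability at most $\delta n_0/N\le1/4$. Without a burst the regret is at least $n_0\varepsilon$, and in all cases it is at least $-\beta$. Hence

$$\mathbb E\mathcal R_n\ge\frac34n_0\varepsilon-\frac{\beta\delta n_0}N=\Big(\frac34-\frac8N\Big)n_0\varepsilon\ge\frac{n_0\varepsilon}2\ge\frac1{128}\min\{n\varepsilon,\ NB(\varepsilon)\}.$$

Letting $N\uparrow N_{\mathcal F}(\varepsilon)$ completes the proof. ∎
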